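# A simple proof of the iteration bound for binary and linear search in max-min fair traffic engineering

Claude

*Autonomous unpublished manuscript*

***Abstract*—The "binary and linear" algorithm of Danna, Mandal and Singh computes a max-min fair splittable flow by solving a sequence of linear programs. Their main theorem bounds the number of programs by $O(s+s\log(n/s))$, for $n$ commodities and $s$ saturated arcs with $1\le s\le n$. We give a short, self-contained proof with explicit constants, which also covers the other values of $s$. It assumes positive capacities and demands and a path for every commodity, and it holds for both the dual and the exact non-blocking test. Linear iterations are counted by reloading the final flow in the order in which commodities were fixed. Binary iterations are counted by separating long jumps from short ones. The only outside result used is linear programming duality.**

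## I. Introduction

A traffic engineering system divides the capacity of a network among commodities. Each commodity asks for a bounded amount of bandwidth and may be split over several paths. The division is max-min fair if no commodity can gain except at the expense of one that has no more than it does. The standard exact algorithms find this division through a sequence of linear programs, so the length of that sequence matters.

Pióro et al. [2] bound the length by the number of arcs when demands are unbounded and each step identifies all blocking commodities. Nace et al. [3] use a cheaper test based on dual values, which can miss blocking commodities and so cause *degenerate* steps that repeat a level. (We rely on [1] for the content of these two papers.) For bounded demands, Danna, Mandal and Singh [1] alternate such steps with a search through the sorted demands. Later work [4], [5] takes their algorithm as the exact baseline for faster methods. We know of no later proof of its iteration bound.

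The proof in [1, Theorem 1] is a brief paragraph with three ingredients. It asserts that there is one linear iteration per saturated arc. It invokes the logarithmic cost of exponential search in each phase. It then uses concavity to find the worst distribution of commodities among phases. The first ingredient is not proved there, and the form of [2] quoted there covers neither bounded demands nor the dual test that [1] adopts.

This paper simplifies the argument and completes it:

- We replace the second and third ingredients by one count: long jumps are few overall, and short jumps are few in each round. No sum of logarithms has to be maximized.
- We prove the first ingredient by examining a single flow. We never track how routings or saturated arcs change between programs, and degenerate steps need no separate treatment.
- The same count gives the bound in terms of all arcs, without the monotonicity argument of [1]. It also handles weights and strictly increasing piece-wise linear utilities.

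The ideas have classical sources. Charging a step to a newly full arc comes from single-path water-filling [6]. Removing larger commodities before trying to increase a smaller one appears in upward max-min fairness [7]. Exponential search is due to Bentley and Yao [8], and [1] credits Kaplan with its use here. Our threshold between long and short jumps is essentially the block size in Hwang–Lin merging [9].

Section II describes the algorithm, Section III proves the bounds, and Section IV concludes.

## II. Binary and linear search algorithm for max-min fairness

Let $A$ be the set of arcs and $C$ the set of commodities, with $n=|C|\ge1$. Commodity $d$ has demand $D_d$ and receives bandwidth $X_d$. A *flow* is a multi-commodity flow, in the arc or the path formulation, that respects the capacities and has $X_d\le D_d$ for all $d$.

Throughout, capacities and demands are positive and every commodity has an admissible path. This amounts to deleting unusable arcs and commodities that can only receive zero. Some such convention is needed: the dual test may spend one step on each unroutable commodity without any arc being saturated.

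The algorithm *fixes* commodities at their final values and removes them from the set $U$ of free commodities. At any moment, let $K$ be the set of flows that give each fixed commodity at least its fixed value.

Let $\delta_1<\dots<\delta_m$ be the distinct demands, so $m\le n$. Let $\delta_0\in(0,\delta_1)$ be small enough that all commodities can receive $\delta_0$ simultaneously. Its value has no effect on the run. An *iteration* solves one of two problems:

- A *binary iteration* decides whether the system $\tilde P_j$ is feasible. This system asks for a flow in $K$ with $X_d\ge\min(\delta_j,D_d)$ for all $d\in U$. For $j>m$ it is declared infeasible.
- A *linear iteration* solves the program $P$, which maximizes $\tau$ over flows in $K$ subject to $X_d\ge\tau$ for all $d\in U$. We write $t$ for its optimal value.

Fig. 1 gives the algorithm of [1, Figs. 2 and 3]. We spell out the exponential search and stop the bisection when its two indices are adjacent. A *round* is one pass through the outer loop.

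Fig. 1. The binary and linear search algorithm.

```
U ← C, p ← 0
while U ≠ ∅ do
    h ← 1
    while P̃_{p+h} is feasible do            (exponential search)
        p ← p + h, h ← 2h                    (a "jump")
    while h > 1 do                           (bisection)
        h ← h/2
        if P̃_{p+h} is feasible then p ← p + h
    fix at D_d every d ∈ U with D_d ≤ δ_p
    if U ≠ ∅ then
        solve P, and fix at t the set Z ⊆ U given by the non-blocking test
return a flow in K
```

We record two facts about a linear iteration.

*Its value is positive and below the free demands:*
$$0<t<D_d\quad\text{for all } d\in U. \tag{1}$$
Suppose that $\tilde P_p$ is feasible when a round starts, as it is in the first round. The bisection keeps $\tilde P_p$ feasible and $\tilde P_{p+h}$ infeasible, and it ends with $h=1$. Fixing the commodities with $D_d\le\delta_p$ changes neither system. Those still free have $D_d\ge\delta_{p+1}$, so the two systems are the constraints of $P$ at $\tau=\delta_p$ and $\tau=\delta_{p+1}$. Hence $\delta_p\le t<\delta_{p+1}$, which gives (1). An optimal flow of $P$ satisfies $\tilde P_p$ after $Z$ is fixed, so the supposition passes to the next round.

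*Its dual values bound every flow in $K$.* Let $\lambda_d\ge0$ be the optimal dual values of the constraints $X_d\ge\tau$. Linear programming duality says that $\tau+\sum_{d\in U}\lambda_d(X_d-\tau)\le t$ for every real $\tau$ and every flow in $K$. Equivalently,
$$\sum_{d\in U}\lambda_d=1\quad\text{and}\quad\sum_{d\in U}\lambda_d(X_d-t)\le0\ \text{ for every flow in }K. \tag{2}$$

The *dual test* returns $Z=\{d:\lambda_d>0\}$. The *exact test* returns all $d\in U$ that receive exactly $t$ in every optimal solution of $P$. By (2), this set contains the first one. We will use only that **$Z$ contains every $d$ with $\lambda_d>0$**. In particular, every round fixes a commodity, so the algorithm stops within $n$ rounds.

## III. Iteration bound and generalization

### A. Counting the iterations

Let $f$ be any flow in the final set $K$, and let $A_{sat}$ be the set of arcs that it saturates. Logarithms are in base 2.

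*Theorem 1:* Under the conventions of Section II, let $s=|A_{sat}|$ and $r=\min(s+1,n)$. With either test, the algorithm performs at most $s$ linear iterations, and at most
$$4r+2r\lceil\log(n/r)\rceil \tag{3}$$
iterations in all. For $1\le|A_{sat}|\le|C|$, this is $O(|A_{sat}|+|A_{sat}|\log(|C|/|A_{sat}|))$.

*Proof:* Start with an empty network and insert the commodities in the order in which they were fixed, each routed as in $f$. An arc that becomes full stays full and belongs to $A_{sat}$.

Consider a linear iteration, with its $K$, $t$, $\lambda$ and $Z$, and choose $d$ with $\lambda_d>0$. Just after $Z$ is inserted, the current flow lies in $K$ and gives at least $t$ to every member of $Z$. By (2), no flow with these two properties gives $d$ more than $t$. So $d$ receives exactly $t$, and $0<t<D_d$ by (1). Some arc carrying $d$ must now be full, since otherwise we could multiply the flow of $d$ by $1+\varepsilon$ and keep both properties. That arc was not full before $Z$ was inserted, because $d$ adds to its load. Each linear iteration therefore fills a new arc. There are thus at most $s$ linear iterations and, since only the last round can lack one, at most $r$ rounds.

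A round with $k$ jumps performs at most $2k+2$ iterations: the $k$ jumps, one failed attempt with $h=2^k$, then $k$ halvings and at most one linear iteration. Call a jump *long* if it advances $p$ by at least $n/r$, and *short* otherwise. The whole run has at most $r$ long jumps, because $p$ never decreases and never exceeds $n$. Each round has at most $\lceil\log(n/r)\rceil$ short jumps, because their lengths are distinct powers of two below $n/r$. The total is at most
$$2\bigl(r+r\lceil\log(n/r)\rceil\bigr)+2r,$$
which is (3). Finally, $1\le s\le n$ implies $s\le r\le2s$, which gives the asymptotic form. ■

The expression in [1] is undefined for $s=0$ and can be negative for $s>n$. In these cases, (3) gives $4+2\lceil\log n\rceil$ and $4n$ respectively. If the exponential search instead tests offsets $1,2,4,\dots$ from its starting index, the jump lengths are $1,1,2,4,\dots$, and the same count adds at most $2r$ to (3).

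*Corollary 1:* Bound (3) also holds with $r=\min(|A|+1,n)$. For $|A|\le|C|$, the number of iterations is therefore $O(|A|+|A|\log(|C|/|A|))$.

*Proof:* The count used only that $r\le n$ and that there are at most $r$ rounds. ■

### B. Weights and utility functions

Suppose now that commodity $d$ is entitled to bandwidth $u_d(\tau)$ at level $\tau$. We assume that $u_d$ is continuous, nondecreasing and piece-wise linear, that $u_d(0)=0$, and that $u_d$ increases strictly until it reaches $D_d$ at some level $\theta_d$. Let $L$ be the finite set of all breakpoint levels. A weight $w_d>0$ is the case $u_d(\tau)=w_d\tau$.

Following [1], the algorithm changes in three places:

- The list $\delta_1<\dots<\delta_m$ consists of the $\theta_d$ and the positive breakpoint levels, so $m\le|C|+|L|$. As before, $\delta_0\in(0,\delta_1)$ is a small feasible level.
- The system $\tilde P_j$ requires $X_d\ge\min(u_d(\delta_j),D_d)$. After the search, a free commodity is fixed at $D_d$ if $\theta_d\le\delta_p$.
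- The program $P$ requires $X_d\ge u_d(\tau)$, with $\tau$ restricted to the breakpoint interval $I$ that contains $[\delta_p,\delta_{p+1}]$. Every $u_d$ is affine on $I$. Each $d\in Z$ is fixed at $u_d(t)$.

We have eliminated the auxiliary level variables of [1] by substitution, which only rescales the dual values by positive factors.

*Theorem 2:* For such utilities, under the conventions of Section II and with either test, bound (3) holds with $n=|C|+|L|$ and $r=\min(s+1,n)$. Here $s$ may be either $|A_{sat}|$ or $|A|$.

*Proof:* The argument for (1) again gives $\delta_p\le t<\delta_{p+1}$, so $0<u_d(t)<D_d$ for all $d\in U$. Duality gives
$$\tau+\sum_{d\in U}\lambda_d\bigl(X_d-u_d(\tau)\bigr)\le t$$
for every $\tau\in I$ and every flow in $K$. Taking $\tau=\delta_{p+1}$ shows that $\lambda\ne0$. Taking $\tau=t$ shows that $\sum_{d\in U}\lambda_d(X_d-u_d(t))\le0$ on $K$. These facts replace (1) and (2), and the proofs of Theorem 1 and Corollary 1 apply with $u_d(t)$ as the bandwidth of each $d\in Z$. ■

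The choice $s=|A|$ gives the bound of [1, Theorem 4] for these utilities.

## IV. Conclusion and Future Work

The iteration bound follows from two observations. Each linear iteration, degenerate or not, fills a new arc when the final flow is reloaded. An index that only moves forward can make few long jumps.

The first observation depends on the test. If $n$ commodities with large demands share one arc, a test that fixes a single blocking commodity at a time takes $n$ linear iterations. Fixing every commodity with a positive dual value prevents this. We have not addressed whether the dual values could also guide the search through the demands and so remove the logarithmic factor.

## References

[1] E. Danna, S. Mandal, and A. Singh, "A practical algorithm for balancing the max-min fairness and throughput objectives in traffic engineering," in *IEEE INFOCOM*, 2012.

[2] M. Pióro, P. Nilsson, E. Kubilinskas, and G. Fodor, "On efficient max-min fair routing algorithms," in *IEEE ISCC*, 2003, pp. 365–372.

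[3] D. Nace, L. N. Doan, O. Klopfenstein, and A. Bashllari, "Max-min fairness in multi-commodity flows," *Computers and Operations Research*, vol. 35, 2008.

[4] P. Namyar et al., "Solving max-min fair resource allocations quickly on large graphs," arXiv:2310.09699, 2023.

[5] R. Bothra et al., "GATE: GPU-accelerated traffic engineering for the WAN," arXiv:2605.01748, 2026.

[6] D. Bertsekas and R. Gallager, *Data Networks*. Prentice-Hall, 1992.

[7] E. Danna, A. Hassidim, H. Kaplan, A. Kumar, Y. Mansour, D. Raz, and M. Segalov, "Upward max min fairness," in *IEEE INFOCOM*, 2012.

[8] J. L. Bentley and A. C.-C. Yao, "An almost optimal algorithm for unbounded searching," *Information Processing Letters*, vol. 5, no. 3, pp. 82–87, 1976.

[9] F. K. Hwang and S. Lin, "A simple algorithm for merging two disjoint linearly ordered sets," *SIAM Journal on Computing*, vol. 1, no. 1, pp. 31–39, 1972.
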